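\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\tr}{tr}

\title[Near-global training of wide dense state-space models]{Training wide, dense, norm-bounded state-space models to near-global optimality with a vanishing probe}
\author{Claude}
\date{Autonomous unpublished manuscript}

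\begin{document}

\begin{abstract}
The ensemble-control theory of state-space models (SSMs) guarantees global convergence of projected gradient descent when regularization is strong enough to make training convex. We prove a global guarantee for weak regularization. We consider one selective layer with fixed gate features, dense shared matrices of bounded operator norm, and a smooth convex loss. During training the layer also reads a \emph{probe}, an arbitrarily small label-independent signal that is discarded afterwards. At sufficiently large width and from every initialization, most iterates of noisy projected gradient descent with small weight decay are within $\varepsilon$ of the best loss of any such model of any width. No realizability or separation of the data is assumed. For $N$ training sequences and nonexpansive gates, the width and number of steps are polynomial, of large degree, in $N$, the horizon, the dimensions, the data bounds and $1/\varepsilon$. For an arbitrary input distribution they are polynomial in $1/\varepsilon$ when the horizon, dimensions and bounds are fixed. The guarantee fails without the probe. With diagonal transitions, or with weight decay of intermediate size, approximating the optimum is NP-hard even at unrestricted width.
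\end{abstract}

\maketitle

\section{Introduction}

A selective state-space model (SSM) processes a sequence through a recurrence that is linear in the hidden state, with coefficients that depend on the input \cite{GD}. Dense input-dependent transitions are particularly expressive: they can track finite automata and approximate continuous functionals of the input path \cite{MPS,MC}. The output is then a sum of long products of trainable matrices, and the training objective is far from convex.

Feng and Lu \cite{FL} cast this training problem as ensemble optimal control, with one trajectory for each input sequence and one control shared by all of them. They prove that projected gradient descent reaches the optimal value if the regularization weight $\tau$ is at least an explicit threshold $\kappa^{\mathrm{SSM}}_{\mathrm{stab}}$. This threshold bounds the entire curvature of the data term, so the regularized problem is convex. For smaller $\tau$ their theory shows that the objective decreases, but not how far. We ask whether the same method can reach the best fit that the constraints allow when regularization is negligible.

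We study the ensemble
\[
\dot x=-\lambda(t,\omega)x+\sum_{a=1}^m\bigl(\varphi_a(t,\omega)A_ax+B_a\psi_a(t,\omega)\bigr),\qquad y=Cx,
\]
where $\omega$ is the input sequence, $\lambda,\varphi_a,\psi_a$ are fixed bounded features, and the trainable matrices $A_a,B_a,C$ are dense contractions. The loss is smooth and convex in $y$. Its infimum over all state dimensions is denoted by $J_\star$.

Two such models can be run side by side without violating the constraints, so their outputs form a convex set. A suboptimal model is therefore improved by adjoining a faint copy of a better one. This move is not local, because the transition matrices of the copy are not small. To make it local, we let the transitions also read a small fixed signal $\xi(t,\omega)$, the probe, whose coordinates approximately span all possible states on the ensemble. A faint copy of any competitor can then be synthesized from $\xi$ with small weights. Reading the probe uses up operator norm, but feeding the new state back repays this cost, precisely because the competitor's transitions are contractions.

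We obtain three results. First, with a probe, small weight decay and small isotropic noise, projected gradient descent on a sufficiently wide model spends most of its steps at models whose loss \emph{after removal of the probe} is at most $J_\star+\varepsilon$. This holds from every initialization and for arbitrary labels (Theorem~\ref{thm:main}). Second, we construct probes. For a finite training set, the width and number of steps are polynomial in the problem size, in $1/\varepsilon$, and in a state amplification factor that equals one for nonexpansive gates. For Lipschitz features the same bound covers time-dependent parameter paths. For an arbitrary distribution, the bounds are polynomial in $1/\varepsilon$ at fixed problem size. Third, the guarantee is false without the probe, and the problem becomes NP-hard for diagonal transitions or intermediate weight decay. Our polynomials have large degree and do not describe practical widths. Stacked layers and trainable gate features are not treated.

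Section~\ref{sec:form} defines the model and the algorithm. Section~\ref{sec:adj} finds a direction of negative curvature near every suboptimal stationary point, and Section~\ref{sec:conv} derives the convergence theorem. Section~\ref{sec:app} constructs the probes, and Section~\ref{sec:lim} proves the negative results.

\subsection*{Related Work}

Hardt, Ma and Recht \cite{HMR} show that gradient descent learns a realizable time-invariant linear system under a condition on its characteristic polynomial. Allen-Zhu, Li and Song \cite{ALS} and Cayci and Eryilmaz \cite{CE} analyze wide recurrent networks near a random initialization. Shandirasegaran et al.\ \cite{SLZWZ} study a simplified Mamba block on structured data. Choi, Wang and Huang \cite{CWH} analyze perturbed gradient descent with weight decay for a model with one token of context. For realizable tree tensor networks, Furman et al.\ \cite{FWBH} prove that minimum-norm local minima are global, and exhibit saddles of high order. Our guarantee assumes no teacher, no data model and no special initialization, and it compares with the whole constrained class.

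The use of a spare dimension to certify global optimality goes back to Burer and Monteiro \cite{BM}, Bach, Mairal and Ponce \cite{BMP}, and Haeffele and Vidal \cite{HV}. Tadipatri et al.\ \cite{THAZV} apply it to time-invariant system identification, where a new mode is found by solving a separate polar problem. That operator constraints become convex in Gram matrices at unrestricted dimension underlies Agler's realization theorem \cite{Ag} and the semidefinite description of quantum query algorithms \cite{BSS}. These ideas guided our proof. They do not by themselves give convergence of a local method, as Proposition~\ref{prop:trap} shows.

The probe plays a role similar to the exploratory restart distribution of Kakade and Langford \cite{KL}. One of our probes consists of the iterated integrals of the Chen--Fliess series \cite{Fl}, which were used to describe recurrent models in \cite{FMVB,MC}. Escape from unstable points by noise is classical \cite{Pe,GHJY,JGNKJ}. Under convex constraints, even testing second-order stationarity is NP-hard in general \cite{NLR}, so we give a direct escape argument for the operator-norm ball.

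\begin{notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product of vectors, matrices and tuples of matrices. The operator norm is $\|\cdot\|_\op$, singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\iota_j$ is the $j$th standard basis vector. For a function $z$ on $[0,T]\times\Omega$, put $\I[z]:=\int_0^T\mathbb E_\omega z(t,\omega)\,\dd t$ and $\|z\|_{L^2}^2:=\I[|z|^2]$.
\end{notation}

\section{Dense Selective SSMs and Probed Training}\label{sec:form}

\subsection{The training problem}

Let $(\Omega,\mu)$ be a probability space of inputs. Fix features $\lambda,\varphi_a:[0,T]\times\Omega\to\R$ and $\psi_a:[0,T]\times\Omega\to\R^d$ for $1\le a\le m$. A model of width $n$ is a tuple $\vartheta=(A_a,B_a,C)$ with $A_a\in\R^{n\times n}$, $B_a\in\R^{n\times d}$ and $C\in\R^{d'\times n}$. Its state and output are given by
\begin{equation}\label{eq:ssm}
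\dot x=-\lambda x+\sum_a(\varphi_aA_ax+B_a\psi_a),\qquad x(0,\omega)=0,\qquad y=Cx.
\end{equation}
Let $U_n$ be the set of models whose matrices all have operator norm at most one, and define
\[
J[\vartheta]:=\I[f(t,\omega,y)],\qquad J_\star:=\inf_{n\ge1}\ \min_{\vartheta\in U_n}J[\vartheta].
\]

\begin{assumption}\label{ass:data}
The features and the loss are measurable, and there is $M\ge1$ such that:
\begin{enumerate}
\item $|\lambda|+\sum_a|\varphi_a|+\sum_a|\psi_a|\le M$;
\item $f\ge0$ is convex and $C^3$ in $y$, with $\|D_y^jf\|_\op\le M(1+|y|^2)$ for $0\le j\le3$.
\end{enumerate}
\end{assumption}

This assumption holds throughout. The amplification factor and the problem size are
\[
\Lambda:=\sup_{\omega,\ 0\le s\le t\le T}\exp\int_s^t\Bigl(\sum_a|\varphi_a|-\lambda\Bigr),\qquad S:=m+d+d'+M+T+\Lambda.
\]
Always $1\le\Lambda\le e^{MT}$. We call the gates \emph{nonexpansive} if $\lambda\ge\sum_a|\varphi_a|$, in which case $\Lambda=1$. The letter $c$ denotes a number bounded by an absolute power of $S$, which may change between occurrences, and $O(a)$ denotes a term of norm at most $ca$. In particular, $c$ does not depend on any width.

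\subsection{Examples}

The quadratic loss $f=|y-\mathcal F[\omega](t)|^2$ of \cite{FL}, with a bounded target $\mathcal F$, is admissible, and so is softmax cross-entropy. Constant $\lambda,\varphi_1$ and $\psi_1=\omega(t)$ give a time-invariant linear system. The choice $\varphi_a=\omega_a(t)$ gives a linear controlled differential equation as in \cite{MC}. If $\varphi_a$ indicates that the current token is $a$ and $\lambda=1$, then each token has its own generator $A_a-I$. Finally, let $\Delta(\omega(t))$ be a fixed softplus step size, and take $m=1$, $\lambda=\varphi_1=\Delta$ and $\psi_1=\Delta\,\omega_i(t)\omega(t)$. This is one channel of the continuous-time S6 model in \cite{FL}, with a dense generator in place of a diagonal one. The last two examples are nonexpansive.

\subsection{Probes and the algorithm}

\begin{definition}[Probe]\label{def:probe}
Let $0<\delta\le1\le Q$. A measurable map $\xi:[0,T]\times\Omega\to\R^q$ is a \emph{$(\delta,Q)$-probe} if $|\xi|\le\delta$ and the following holds. For every width $n^*$ and every $\vartheta^*\in U_{n^*}$, with state $x^*$, there is $R\in\R^{n^*\times q}$ such that
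\[
|R|\le Q,\qquad\|x^*-R\xi\|_{L^2}\le\delta/Q.
\]
\end{definition}

This definition does not involve the loss. During training we append $q$ columns to each transition, $W_a=(A_a\ \ E_a)\in\R^{n\times(n+q)}$, and use the dynamics
\begin{equation}\label{eq:probed}
\dot x=-\lambda x+\sum_a(\varphi_aW_aw+B_a\psi_a),\qquad w:=\binom x\xi,\qquad x(0,\omega)=0.
\end{equation}
Let $U$ be the convex set of tuples $\theta=(W_a,B_a,C)$ whose blocks $W_a,B_a,C$ all have operator norm at most one. Thus $A_a$ and $E_a$ share one constraint. Deleting the $E_a$ gives an ordinary model $\theta^\circ\in U_n$. With $x$ from \eqref{eq:probed} and $0<\tau\le1$, set
\[
J_\xi[\theta]:=\I[f(t,\omega,Cx)],\qquad J_\xi^\tau[\theta]:=J_\xi[\theta]+\frac\tau2|\theta|^2.
\]
The algorithm is
\begin{equation}\label{eq:alg}
\theta_{k+1}=P_U\bigl(\theta_k-\eta\nabla J_\xi^\tau[\theta_k]+\nu_k\bigr),
\end{equation}
where the $\nu_k$ are independent and uniform in the ball of radius $r:=n^{-7/4}$ in parameter space. The Euclidean projection $P_U$ replaces each singular value $s$ of each block by $\min(s,1)$. The stepsize $\eta$ is fixed in the next section.

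\section{Adjoint Sensitivity and Dormant States}\label{sec:adj}

We first show that weight decay leaves an unused state direction near every stationary point. The update is differentiable in the weights attached to this direction, although $P_U$ is not smooth. We then find negative curvature in these weights.

\subsection{State-adjoint system}

Write $\mathcal A:=-\lambda I+\sum_a\varphi_aA_a$ and $f_y:=\nabla_yf(t,\omega,Cx)$. The adjoint, with sign opposite to that of \cite{FL}, solves
\[
-\dot p=\mathcal A^\top p+C^\top f_y,\qquad p(T,\omega)=0.
\]
If $\dot z=\mathcal Az+F$ and $z(0)=0$, integrating the derivative of $p\cdot z$ gives
\begin{equation}\label{eq:dual}
\I[f_y\cdot Cz]=\I[p\cdot F].
\end{equation}

\begin{lemma}[Width-independent bounds]\label{lem:bounds}
There is an absolute constant $\gamma_0$ such that $J_\xi$ and its first three derivatives have norm at most $\ell:=S^{\gamma_0}/2\ge1$ on $U$. For $\theta\in U$ we have $|x|,|p|\le c$ and $|J_\xi[\theta]-J[\theta^\circ]|\le c\delta$. The blocks of $G:=\nabla J_\xi[\theta]$ are
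\begin{equation}\label{eq:grad}
G_{W_a}=\I[\varphi_a\,pw^\top],\qquad G_{B_a}=\I[p\psi_a^\top],\qquad G_C=\I[f_yx^\top].
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

From now on $\eta:=1/(2\ell)=S^{-\gamma_0}$, so that $\eta\nabla J_\xi^\tau$ is $1$-Lipschitz on $U$. Define
\[
\theta^+:=P_U\bigl(\theta-\eta\nabla J^\tau_\xi[\theta]\bigr),\qquad g(\theta):=|\theta^+-\theta|.
\]
The stationarity measure $g$ is $3$-Lipschitz on $U$.

\subsection{Existence of a dormant state}

For $e\in\R^n$ write $\hat e:=(e,0)\in\R^{n+q}$. A unit vector $e$ is \emph{dormant} for a tuple $(W_a,B_a,C)$ if
\[
W_a^\top e=0,\qquad W_a\hat e=0,\qquad B_a^\top e=0\quad\text{for all }a,\qquad Ce=0.
\]

\begin{lemma}[Dormant state]\label{lem:dormant}
Let $n\ge8m(q+d+d')$, and let $\theta\in U$ satisfy $g(\theta)\le1$. There is $\tilde\theta\in U$ that has a dormant vector and satisfies
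\[
|\theta-\tilde\theta|\le c\bigl(\tau^{-2}n^{-3/2}+\tau^{-1}g(\theta)\bigr).
\]
\end{lemma}

\begin{proof}
Put $g=g(\theta)$ and $Y=(1-\eta\tau)\theta-\eta G$, so that $\theta^+=P_UY$ and
\[
Y-(1-\eta\tau)\theta^+=-\eta G+(1-\eta\tau)(\theta-\theta^+).
\]
If a block of $Y$ has singular values $s_i$, then the same block on the left has singular values $s_i-(1-\eta\tau)\min(s_i,1)$. These are in the same order and are at least $\eta\tau\min(s_i,1)$. Hence $\eta\tau|\theta^+|\le\eta\ell+g$ and $\eta\tau\sigma_i(W_a^+)\le\eta\sigma_i(G_{W_a})+g$. It follows that
\begin{equation}\label{eq:sv}
|\theta|\le c/\tau,\qquad\sigma_i(W_a)\le\bigl(\sigma_i(G_{W_a})+cg\bigr)/\tau.
\end{equation}

Let $\Theta:=(W_1\ \cdots\ W_m\ B_1\ \cdots\ B_m)$. Solving \eqref{eq:probed} with the scalar integrating factor $\exp(-\int_s^t\lambda)\le\Lambda$ gives $x=\Theta v$ with $|v|\le c$. By \eqref{eq:grad}, the first $n$ columns of $G_{W_a}$ form the product $Z_a\Theta^\top$, where $Z_a:=\I[\varphi_apv^\top]$ has nuclear norm at most $c$. The other columns have rank at most $q$. Therefore
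\[
\sigma_{2k+q}(G_{W_a})\le\sigma_k(Z_a)\,\sigma_k(\Theta)\le\frac ck\cdot\frac{|\theta|}{\sqrt k}.
\]
Take $k=\lfloor n/(8m)\rfloor$ and $j=2k+q$. Then \eqref{eq:sv} gives $\sigma_j(W_a)\le c(\tau^{-2}n^{-3/2}+\tau^{-1}g)$.

We impose the following linear conditions on $e$: for each $a$, it is orthogonal to the first $j$ left singular vectors of $W_a$, and $\hat e$ is orthogonal to the first $j$ right singular vectors; moreover $B_a^\top e=0$ and $Ce=0$. There are at most $2mj+md+d'<n$ conditions, so a unit solution exists. Define $\tilde\theta$ by replacing each $W_a$ with $(I-ee^\top)W_a(I-\hat e\hat e^\top)$. This block is a contraction, and it differs from $W_a$ by at most $|W_a^\top e|+|W_a\hat e|\le2\sigma_j(W_a)$.
\end{proof}

\subsection{Linearization of the projected step}

For the rest of this section, fix $\tilde\theta\in U$ with a dormant vector $e$, and put
\[
Y:=\tilde\theta-\eta\nabla J_\xi^\tau[\tilde\theta],\qquad H:=\nabla^2J^\tau_\xi[\tilde\theta].
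\]
The state and adjoint equations at $\tilde\theta$ give $e\cdot x=e\cdot p=0$. By \eqref{eq:grad}, $e$ is also dormant for $Y$, and hence for $\tilde\theta^+$.

Let $\mathcal O$ be the space of parameter directions with blocks
\begin{equation}\label{eq:odd}
e\alpha_{W_a}^\top+\beta_{W_a}\hat e^\top,\qquad e\alpha_{B_a}^\top,\qquad\beta_Ce^\top,\qquad\text{where }\alpha_{W_a}\perp\hat e,\quad\beta_{W_a}\perp e.
\end{equation}
These are the weights into and out of the dormant state. Let $\Pi$ be the orthogonal projection onto $\mathcal O$. The change of state coordinates $x\mapsto(I-2ee^\top)x$ acts on parameters as an orthogonal involution. It preserves $J_\xi^\tau$, fixes $\tilde\theta$, and has $\mathcal O$ as its $(-1)$-eigenspace. Thus $\Pi\tilde\theta=0$ and $\Pi H=H\Pi$.

For each block $X\in\{W_a,B_a,C\}$, let $Y_X$ be the corresponding block of $Y$ and define the multipliers
\[
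\Gamma_X:=\eta^{-1}\bigl((Y_X^\top Y_X)^{1/2}-I\bigr)_+,\qquad\Gamma_X':=\eta^{-1}\bigl((Y_XY_X^\top)^{1/2}-I\bigr)_+,
\]
where $(\cdot)_+$ is the positive part. Note that $\Gamma_{W_a}\hat e=0$ and $\Gamma'_{W_a}e=0$. Let $\mathcal L:\mathcal O\to\mathcal O$ replace each $\alpha_X$ in \eqref{eq:odd} by $\Gamma_X\alpha_X$ and each $\beta_X$ by $\Gamma_X'\beta_X$. This operator is symmetric, and $0\preceq\eta\mathcal L\preceq\frac12I$ because $\|Y_X\|_\op\le\frac32$. On $\mathcal O$, set
\[
D:=(I+\eta\mathcal L)^{-1},\qquad\mathcal M:=D(I-\eta H).
\]

\begin{lemma}[Linearized step]\label{lem:linear}
For $\theta\in U$ and $|\nu|\le1$,
\[
\Pi P_U\bigl(\theta-\eta\nabla J_\xi^\tau[\theta]+\nu\bigr)=\mathcal M\Pi\theta+D\Pi\nu+O\bigl(|\theta-\tilde\theta|^2+|\nu|^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the argument of $P_U$. Then $|Z-Y|\le2|\theta-\tilde\theta|+|\nu|$ and
\[
Z-Y=(I-\eta H)(\theta-\tilde\theta)+\nu+O(|\theta-\tilde\theta|^2).
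\]
It therefore suffices to show that $\Pi P_UZ=D\Pi(Z-Y)+O(|Z-Y|^2)$.

Consider a block $W_a$ and omit its subscript. With $\kappa(s):=\max(1,s)^{-1/2}$, the projection of the block $Z$ is $Z\kappa(Z^\top Z)=\kappa(ZZ^\top)Z$. The function $\kappa$ is $1$-Lipschitz, and so is the induced map on symmetric matrices in the Frobenius norm. Indeed, if $(s,v)$ and $(s',v')$ are eigenpairs of $V$ and $V'$, then
\[
|v^\top(\kappa(V)-\kappa(V'))v'|=|\kappa(s)-\kappa(s')|\,|v\cdot v'|\le|v^\top(V-V')v'|.
\]
Since $\|Y\|_\op,\|Z\|_\op\le\frac52$, $e^\top Y=0$ and $Y\hat e=0$, we obtain
\begin{align*}
e^\top Z\kappa(Z^\top Z)&=e^\top(Z-Y)(I+\eta\Gamma)^{-1}+O(|Z-Y|^2),\\
\kappa(ZZ^\top)Z\hat e&=(I+\eta\Gamma')^{-1}(Z-Y)\hat e+O(|Z-Y|^2).
\end{align*}
Removing the components along $\hat e$ and $e$, respectively, proves the claim for this block. The first identity also treats $B_a$, and the second treats $C$.
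\end{proof}

\subsection{Negative curvature from the probe}

The operator $H+\mathcal L$ is the Hessian of the objective plus the curvature of the constraints. The following estimate is the main step of the paper.

\begin{proposition}[Curvature detects the global optimality gap]\label{prop:curv}
Let $\xi$ be a $(\delta,Q)$-probe. For every width $n^*$ and every $\vartheta^*\in U_{n^*}$ there are $u_1,\dots,u_{n^*}\in\mathcal O$ with $\sum_j|u_j|^2\le cQ^2$ and
\[
\frac12\sum_j\langle u_j,(H+\mathcal L)u_j\rangle\le J[\vartheta^*]-J_\xi[\tilde\theta]+c\delta+cQ^2\bigl(\tau+g(\tilde\theta)\bigr).
\]
\end{proposition}

\begin{proof}
The quantities $x,w,y,p,G$ are evaluated at $\tilde\theta$, and starred quantities refer to $\vartheta^*$. Put $\varepsilon_0:=\tau+g(\tilde\theta)$. Take $R$ from Definition~\ref{def:probe} and let $\hat R:=(0\ \ R)\in\R^{n^*\times(n+q)}$, so that $\hat Rw=R\xi$.

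\emph{Step 1: multiplier identities.} Let $X$ and $X^+$ be corresponding blocks of $\tilde\theta$ and $\tilde\theta^+$. The singular value decomposition of $Y_X$ gives
\begin{equation}\label{eq:mult}
Y_X-X^+=\eta X^+\Gamma_X,\qquad(X^+)^\top X^+\Gamma_X=\Gamma_X=(X^+)^\top\Gamma_X'X^+,\qquad\tr\Gamma_X=\tr\Gamma_X'.
\end{equation}
Since $Y_X=X-\eta(G_X+\tau X)$, we have
\[
G_X=-X^+\Gamma_X+\bigl(\eta^{-1}(X-X^+)-\tau X\bigr),
\]
and the bracket has operator norm at most $c\varepsilon_0$. Pairing with $W_a^+\hat R^\top\hat R$, whose nuclear norm is at most $Q^2$, yields
\begin{equation}\label{eq:pairW}
\langle G_{W_a},W_a^+\hat R^\top\hat R\rangle=-t_a+O(Q^2\varepsilon_0),\qquad t_a:=\tr(\hat R\,\Gamma_{W_a}\hat R^\top).
\end{equation}
For $X=B_a$ or $C$, the nuclear norm of $X^+$ is at most $d+d'$. Pairing with $X^+$ and using $|X-X^+|\le\varepsilon_0$ gives $\tr\Gamma_X=-\langle G_X,X\rangle+O(\varepsilon_0)$. Now $\langle G_C,C\rangle=\I[f_y\cdot y]$. Also, \eqref{eq:dual} applied to $z=x$ gives
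\[
\sum_a\langle G_{B_a},B_a\rangle=\I[f_y\cdot y]-\sum_a\I[\varphi_a\,p\cdot E_a\xi]=\I[f_y\cdot y]+O(\delta).
\]
Consequently,
\begin{equation}\label{eq:pairBC}
\sum_a\tr\Gamma_{B_a}+\tr\Gamma_C=-2\,\I[f_y\cdot y]+O(\delta+\varepsilon_0).
\end{equation}

\emph{Step 2: the directions.} For each coordinate $j$ of the competitor, define $u_j$ through \eqref{eq:odd} by
\[
\alpha_{W_a}=(A_a^*\hat R)^\top\iota_j,\qquad\beta_{W_a}=W_a^+\hat R^\top\iota_j,\qquad\alpha_{B_a}=(B_a^*)^\top\iota_j,\qquad\beta_C=C^*\iota_j.
\]
The orthogonality conditions hold because $\hat R\hat e=0$ and $e^\top W_a^+=0$. Moreover, $\sum_j|u_j|^2\le2mQ^2+md+d'$.

\emph{Step 3: curvature of the objective.} Along the line $\tilde\theta+su_j$, dormancy of $e$ shows that the state is $x+s\zeta_je+s^2z_j$ up to third order in $s$, where $\zeta_j$ and $z_j$ vanish at $t=0$ and
\[
\dot\zeta_j=-\lambda\zeta_j+\sum_a(\varphi_a\,\alpha_{W_a}\cdot w+\alpha_{B_a}\cdot\psi_a),\qquad\dot z_j=\mathcal Az_j+\sum_a\varphi_a\beta_{W_a}\zeta_j.
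\]
The output is $y+s^2(Cz_j+\beta_C\zeta_j)$ up to third order, with no linear term. Writing $\zeta=(\zeta_j)_j$ and using \eqref{eq:dual}, we find
\begin{equation}\label{eq:hess0}
\frac12\sum_j\langle u_j,Hu_j\rangle=\I[f_y\cdot C^*\zeta]+\sum_a\I[\varphi_a\,p\cdot W_a^+\hat R^\top\zeta]+O(\tau Q^2).
\end{equation}
By the choice of the directions,
\[
\frac{\dd}{\dd t}(\zeta-x^*)=-\lambda(\zeta-x^*)+\sum_a\varphi_aA_a^*(R\xi-x^*).
\]
Hence $\zeta$ is within $c\delta/Q$ of both $x^*$ and $\hat Rw$ in $L^2$. In \eqref{eq:hess0}, replace $\zeta$ by $x^*$ in the first term and by $\hat Rw$ in the second. The error is $O(\delta)$, since $|\hat R|\le Q$. By \eqref{eq:grad}, the second term becomes the sum over $a$ of the left side of \eqref{eq:pairW}. Thus
\begin{equation}\label{eq:hess}
\frac12\sum_j\langle u_j,Hu_j\rangle=\I[f_y\cdot y^*]-\sum_at_a+O(\delta+Q^2\varepsilon_0).
\end{equation}

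\emph{Step 4: curvature of the constraints.} The block $W_a$ contributes
\[
\tr\bigl(A_a^*\hat R\,\Gamma_{W_a}\hat R^\top(A_a^*)^\top\bigr)+\tr\bigl(\hat R(W_a^+)^\top\Gamma'_{W_a}W_a^+\hat R^\top\bigr)
\]
to $\sum_j\langle u_j,\mathcal Lu_j\rangle$. The first trace is at most $t_a$ because $A_a^*$ is a contraction, and the second equals $t_a$ by \eqref{eq:mult}. Likewise, the blocks $B_a$ and $C$ contribute at most $\tr\Gamma_{B_a}$ and $\tr\Gamma_C$. By \eqref{eq:pairBC},
\[
\frac12\sum_j\langle u_j,\mathcal Lu_j\rangle\le\sum_at_a-\I[f_y\cdot y]+c(\delta+\varepsilon_0).
\]
When this is added to \eqref{eq:hess}, the terms $t_a$ cancel. Convexity of $f$ gives $\I[f_y\cdot(y^*-y)]\le J[\vartheta^*]-J_\xi[\tilde\theta]$, which completes the proof.
\end{proof}

\section{Convergence Analysis for Noisy Projected Gradient Descent}\label{sec:conv}

Energy dissipation forces the iterates to be almost still for most of the time. Negative curvature makes this unlikely at suboptimal points. We work in the following regime, where $\gamma_1$ is a sufficiently large absolute constant.

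\begin{assumption}\label{ass:regime}
We have $0<\varepsilon\le1$, the map $\xi$ is a $(\delta,Q)$-probe of dimension $q\ge1$, and
\[
\delta\le S^{-\gamma_1}\varepsilon,\qquad0<\tau\le S^{-\gamma_1}\varepsilon Q^{-2},\qquad n\ge(Sq/\tau)^{\gamma_1}.
\]
\end{assumption}

\subsection{Energy dissipation}

\begin{lemma}[Energy dissipation]\label{lem:energy}
For every $\theta_0\in U$ and $K\ge1$, the iterates \eqref{eq:alg} satisfy
\[
\sum_{k<K}|\theta_{k+1}-\theta_k|^2\le cn+4Kr^2.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\theta_{k+1}-\theta_k$. The variational inequality for $P_U$ gives $\eta\langle\nabla J^\tau_\xi[\theta_k],\Delta\rangle\le-|\Delta|^2+r|\Delta|$. By smoothness,
\[
\eta\bigl(J^\tau_\xi[\theta_{k+1}]-J^\tau_\xi[\theta_k]\bigr)\le-\tfrac12|\Delta|^2+r|\Delta|\le-\tfrac14|\Delta|^2+r^2.
\]
Sum over $k$ and use $0\le J_\xi^\tau\le cn$ on $U$.
\end{proof}

\subsection{Escape from suboptimal points}

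Put $\rho:=n^{-3/2}$ and $h:=\lceil3\tau^{-1}\log n\rceil$, so that $r\le\rho$ and $(1+\tau)^{-h}\le\rho$. Define the events
\[
\mathsf B_k:=\{J[\theta_k^\circ]>J_\star+\varepsilon\},\qquad\mathsf S_k:=\{|\theta_{k+i}-\theta_k|\le\rho\text{ for }0\le i\le h\}.
\]

\begin{lemma}[Escape]\label{lem:escape}
Under Assumption~\ref{ass:regime}, $\mathbb P(\mathsf B_k\cap\mathsf S_k)\le c\tau^{-5}n^{-1/4}$ for every $k$.
\end{lemma}

\begin{proof}
On $\mathsf S_k$ we have $g(\theta_k)\le\rho+r\le2\rho$. We may therefore condition on a value of $\theta_k$ for which $\mathsf B_k$ holds and $g(\theta_k)\le2\rho$. Lemma~\ref{lem:dormant} gives a point $\tilde\theta$ with a dormant vector and
\[
\rho':=\rho+|\theta_k-\tilde\theta|\le c\tau^{-2}n^{-3/2}.
\]
For $\gamma_1$ large, it follows that
\[
g(\tilde\theta)\le3\rho'\le\tau,\qquad J_\xi[\tilde\theta]\ge J_\star+\varepsilon-c\delta-\ell\rho'\ge J_\star+\varepsilon/2.
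\]
Apply Proposition~\ref{prop:curv} to a competitor with $J[\vartheta^*]\le J_\star+\varepsilon/8$. Its error terms total at most $\varepsilon/8$, so some nonzero $u\in\mathcal O$ satisfies $\langle u,(H+\mathcal L)u\rangle\le-\varepsilon|u|^2/(cQ^2)$. The operator $\mathcal M$ is similar to the symmetric operator $D^{1/2}(I-\eta H)D^{1/2}$. Its largest eigenvalue is
\[
\chi=\max_{u\in\mathcal O\setminus\{0\}}\frac{\langle u,(I-\eta H)u\rangle}{\langle u,(I+\eta\mathcal L)u\rangle}\ge1+\frac{\varepsilon}{cQ^2}\ge1+\tau,
\]
and $\chi\le2$.

Choose a unit vector $v\in\mathcal O$ with $\mathcal M^\top v=\chi v$, and set $z_i:=\langle v,\theta_{k+i}\rangle=\langle v,\theta_{k+i}-\tilde\theta\rangle$. On $\mathsf S_k$ we have $|z_h|\le\rho'$, and Lemma~\ref{lem:linear} gives
\[
z_{i+1}=\chi z_i+\langle Dv,\nu_{k+i}\rangle+O(\rho'^2),\qquad0\le i<h.
\]
Dividing by $\chi^{i+1}$ and summing shows that $\mathsf S_k$ implies
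\begin{equation}\label{eq:smallball}
\Bigl|z_0+\sum_{i<h}\chi^{-i-1}\langle Dv,\nu_{k+i}\rangle\Bigr|\le\chi^{-h}\rho'+\frac{c\rho'^2}\tau\le c\tau^{-5}n^{-3}.
\end{equation}
The summands are independent, and $|\chi^{-1}Dv|\ge\frac13$. The parameter space has dimension $\mathfrak d\le cn^2$. A coordinate of a uniform point in a $\mathfrak d$-dimensional ball of radius $r$ has density at most $\sqrt{\mathfrak d}/r$. Thus the term $i=0$, and hence the whole sum, has density at most $cn^{11/4}$. The probability of \eqref{eq:smallball} is at most $c\tau^{-5}n^{-1/4}$.
\end{proof}

\subsection{The global guarantee}

\begin{theorem}[Near-global optimality from every initialization]\label{thm:main}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:regime} hold. Run \eqref{eq:alg} with $\eta=S^{-\gamma_0}$ and $r=n^{-7/4}$ from any $\theta_0\in U$. Then, for every $K\ge n^5$,
\[
\frac1K\sum_{k=0}^{K-1}\mathbb P\bigl(J[\theta_k^\circ]>J_\star+\varepsilon\bigr)\le n^{-1/5}.
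\]
Thus, with probability at least $1-n^{-1/5}$, stopping at a uniformly random step and deleting the probe gives a model in $U_n$ whose loss is within $\varepsilon$ of the infimum over all widths.
\end{theorem}

\begin{proof}
If $\mathsf S_k$ fails, then $\sum_{i<h}|\theta_{k+i+1}-\theta_{k+i}|^2\ge\rho^2/h$ by Cauchy--Schwarz. Each step occurs in at most $h$ of these sums, and $h\le K$. By Lemma~\ref{lem:energy}, the fraction of indices $k<K$ for which $\mathsf S_k$ fails is at most
\[
\frac{h^2n^3}K\bigl(cn+8Kn^{-7/2}\bigr)\le ch^2n^{-1/2}.
\]
Together with Lemma~\ref{lem:escape}, this bounds the average by $c(\tau^{-5}n^{-1/4}+h^2n^{-1/2})$. For $\gamma_1$ large, that is at most $n^{-1/5}$.
\end{proof}

\begin{remark}[Inexact gradients]
The theorem remains true if each gradient has an error of norm at most $n^{-3}$, provided the noise $\nu_k$ is independent of the past. Such an error at most doubles $r$ in Lemma~\ref{lem:energy} and in the bound on $g(\theta_k)$. It is absorbed by the term $O(\rho'^2)$ in the recursion for $z_i$.
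\end{remark}

\section{Applications to SSM training}\label{sec:app}

It remains to construct probes. In each case below we choose $\delta$ and $\tau$ as large as Assumption~\ref{ass:regime} allows, $n$ as small as it allows, and $K=n^5$.

\subsection{Finite training sets}

\begin{corollary}[Polynomial training time]\label{cor:finite}
Suppose Assumption~\ref{ass:data} holds and $\Omega$ consists of $N$ sequences. For $0<\varepsilon\le1$, there is an explicit probe for which Theorem~\ref{thm:main} applies with $q,n,K$ bounded by an absolute power of $SN/\varepsilon$. For nonexpansive gates, these bounds are polynomial in $N,T,m,d,d',M$ and $1/\varepsilon$.
\end{corollary}

\begin{proof}
Divide $[0,T]$ into $L$ equal intervals $I_l$ with left endpoints $t_l$. Set $q=NL$ and $\xi(t,\omega_i):=\delta\,\iota_{(i,l)}$ for $t\in I_l$. Given $\vartheta^*$, let the column $(i,l)$ of $R$ be $x^*(t_l,\omega_i)/\delta$. Both $x^*$ and $\dot x^*$ are bounded by $c$. Hence, for a fixed absolute power $c_1$ of $S$,
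\[
|R|\le Q:=c_1\sqrt{NL}/\delta,\qquad\|x^*-R\xi\|_{L^2}\le c_1/L.
\]
For $L=\lceil c_1^4N\delta^{-4}\rceil$, the last bound is at most $\delta/Q$.
\end{proof}

This probe identifies the training sequence. The final model cannot use that information, since $J[\theta_k^\circ]$ is evaluated without the probe.

\subsection{Arbitrary input distributions}

\begin{corollary}[Population objective]\label{cor:pop}
Suppose Assumption~\ref{ass:data} holds. For $0<\varepsilon\le1$, there is an explicit probe, independent of $\mu$, for which Theorem~\ref{thm:main} applies with $q,n,K\le C_S\,\varepsilon^{-\gamma_2}$. Here $\gamma_2$ is absolute and $C_S$ depends only on $S$.
\end{corollary}

\begin{proof}
For a word $\mathbf a=a_1\cdots a_j$ over $\{1,\dots,m\}$, define
\[
z_{\mathbf a}(t,\omega):=\int_{0<t_1<\dots<t_j<t}e^{-\int_{t_1}^t\lambda}\,\varphi_{a_j}(t_j)\cdots\varphi_{a_2}(t_2)\,\psi_{a_1}(t_1)\,\dd t_1\cdots\dd t_j\in\R^d.
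\]
The sum of $|z_{\mathbf a}|$ over words of length $j$ is at most $\Lambda(MT)^j/j!$. Picard iteration in \eqref{eq:ssm} gives
\[
x^*=\sum_{\mathbf a}A^*_{a_j}\cdots A^*_{a_2}B^*_{a_1}z_{\mathbf a}.
\]
Put $b:=\Lambda e^{MT}$, and let $\xi$ list the vectors $\delta z_{\mathbf a}/b$ for all words of length at most $k$. Then $|\xi|\le\delta$ and $q\le dkm^k$. Truncating the series defines $R$ with
\[
|R|\le Q:=b\sqrt q/\delta,\qquad\|x^*-R\xi\|_{L^2}\le\sqrt T\,b\,\frac{(MT)^{k+1}}{(k+1)!}.
\]
Thus $\xi$ is a probe once $b^2\sqrt{Tdkm^k}\,(MT)^{k+1}\le\delta^2(k+1)!$. At fixed $S$, the least such $k$ is $o(\log(1/\delta))$ as $\delta\to0$. Hence $q\le C_S/\delta$ and $Q\le C_S/\delta^2$.
\end{proof}

We do not claim that $C_S$ is polynomial in $S$.

\subsection{Parameter paths}

As in \cite{FL}, now allow $A_a$ and $B_a$ to be measurable contraction-valued functions of $t$. Let $J_\star^{\mathrm{path}}$ be the infimum of the loss over all such paths, all contractions $C$ and all widths.

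\begin{corollary}[Parameter-path objective]
In the setting of Corollary~\ref{cor:finite}, suppose each $\varphi_a$ and $\psi_a$ is $M$-Lipschitz in $t$. Then algorithm \eqref{eq:alg}, applied to paths that are constant on the cells of a suitable uniform grid, returns a path with loss at most $J_\star^{\mathrm{path}}+2\varepsilon$ with probability at least $1-n^{-1/5}$. The grid size and $q,n,K$ are bounded by an absolute power of $SN/\varepsilon$.
\end{corollary}

\begin{proof}
Given a path with state $x$, average it over $L$ equal intervals $I_l$, and denote the quantities for the averaged path by bars. Then $z=x-\bar x$ solves $\dot z=\bar{\mathcal A}z+\dot F$, where
\[
F(t):=\int_0^t\sum_a\bigl((A_a-\bar A_a)\varphi_ax+(B_a-\bar B_a)\psi_a\bigr)\,\dd s.
\]
The matrix differences have mean zero on each interval, while $\varphi_ax$ and $\psi_a$ are bounded by $c$ and $c$-Lipschitz. Each complete interval therefore contributes $O(L^{-2})$, and $F=O(1/L)$. Since $\frac{\dd}{\dd t}(z-F)=\bar{\mathcal A}(z-F)+\bar{\mathcal A}F$, also $z=O(1/L)$. Thus averaging changes the loss by at most $\varepsilon$ for $L=\lceil c/\varepsilon\rceil$.

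Piecewise constant paths are exactly the models \eqref{eq:ssm} with the $mL$ pairs of features $\varphi_a\mathbf 1_{I_l}$, $\psi_a\mathbf 1_{I_l}$. These have the same $M$ and $\Lambda$, so Corollary~\ref{cor:finite} applies.
\end{proof}

\section{Obstructions to Global Training}\label{sec:lim}

\subsection{Training without a probe}

\begin{proposition}[The probe cannot be omitted]\label{prop:trap}
Let $\Omega$ be a single point, $m=d=d'=1$, $\lambda=\varphi_1=\psi_1=1$, $T=\frac12$ and $f=|y-\mathcal F(t)|^2$.
\begin{enumerate}
\item There are a smooth target and $\varepsilon_1>0$ with the following property. At every width $n\ge2$, some $\bar\vartheta\in U_n$ minimizes $J$ over $\{\vartheta\in U_n:\|A-\bar A\|_\op\le\frac1{12}\}$ but satisfies $J[\bar\vartheta]\ge\min_{U_n}J+\varepsilon_1$.
\item There are a smooth target and $\varepsilon_1>0$ with the following property. For all sufficiently small $\tau>0$ and all $n$ with $n^{-7/4}\le\eta^2\tau^2$, the iterates \eqref{eq:alg} with no probe and $\theta_0=0$ satisfy $J[\theta_k]\ge J_\star+\varepsilon_1$ for every $k$.
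\end{enumerate}
\end{proposition}

\begin{proof}
Here $\dot y=Ce^{t(A-I)}B$. Let $\varpi$ be a smooth probability density with compact support in $(0,T)$, and put $\Phi:=\int\varpi(t)e^{t(A-I)}\dd t$, which is a contraction. For a polynomial $\pi$, set $F_\pi:=-\partial_t\,\pi(1-\partial_t)\varpi$. Integration by parts gives
\[
\Psi[\vartheta]:=\int_0^TF_\pi\,y\,\dd t=C\pi(A)\Phi B.
\]

(1) Take $\pi(z)=1+z-z(1-z)^3$ and $\mathcal F(t)=t+F_\pi(t)$. Let $\bar A=\iota_1\iota_1^\top$ and $\bar B=\bar C^\top=\iota_1$. Then $\bar y=t$, $\Psi[\bar\vartheta]=2$, and
\begin{equation}\label{eq:trap}
J[\vartheta]-J[\bar\vartheta]=\|y-\bar y\|_{L^2}^2+2(2-\Psi[\vartheta]).
\end{equation}
Put $u=C^\top$, $v=\Phi B$ and $\Delta=2-u\cdot v-u\cdot Av\ge0$. The vectors $u,v,Av,A^\top u$ lie in the unit ball, so
\[
|(I-A)v|^2\le2|v-u|^2+2|u-Av|^2\le4\Delta,
\]
and likewise $|(I-A)^\top u|^2\le4\Delta$. If $\|A-\bar A\|_\op\le\frac1{12}$, then $\|A-A^2\|_\op\le\frac14$. Therefore
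\[
\Psi[\vartheta]=2-\Delta-u^\top(I-A)(A-A^2)(I-A)v\le2,
\]
and $J[\vartheta]\ge J[\bar\vartheta]$. On the other hand, the scalar model $A=-1$, $B=C=1$ has an output $y'$ with $\Psi\ge8/e>2$. The model $A=\operatorname{diag}(1,-1)$, $B^\top=C=(\sqrt{1-s},\sqrt s)$ has output $(1-s)\bar y+sy'$. It makes \eqref{eq:trap} negative for a small fixed $s>0$, and it embeds in every width $n\ge2$.

(2) Take $\pi(z)=z$ and $\mathcal F=F_\pi$. Then $J[\vartheta]-J[0]=\|y\|_{L^2}^2-2CA\Phi B$. This is negative for $A=1$ and small $B=C>0$, so $J_\star<J[0]$. Its first two derivatives vanish at zero, so $|\nabla J[\vartheta]|\le\ell|\vartheta|^2/2$. If $|\theta_k|\le\tau/\ell$, then
\[
|\theta_{k+1}|\le(1-\eta\tau/2)\,\tau/\ell+\eta^2\tau^2=\tau/\ell.
\]
The iterates never leave this ball, on which $J\ge J[0]-\tau^3$.
\end{proof}

\subsection{Weight decay and diagonal transitions}

\begin{theorem}[Hardness at unrestricted width]\label{thm:hard}
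Consider finite training sets with quadratic loss, $T=d=d'=1$, and rational features and targets that are constant in time. It is NP-hard to approximate either of the following within additive error $1$, even when $S$ and $N$ are polynomially bounded in $m$:
\begin{enumerate}
\item the infimum of $J[\vartheta]+\frac\tau2|\vartheta|^2$ over $\bigcup_nU_n$, for $\tau=100m$;
\item the infimum of $J[\vartheta]$ over the models in $\bigcup_nU_n$ with all $A_a$ diagonal.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from the maximum cut problem for simple graphs \cite{GJS}. Let a graph on $m$ vertices have Laplacian $\mathsf L$. Then $0\preceq\mathsf L\preceq mI$, and the maximum cut is $\mathrm{MC}=\max_{s\in[-1,1]^m}s^\top\mathsf Ls/4$. Write $B=B_1$ and define
\[
V:=\frac{\mathsf L+mI}4,\qquad\Psi[\vartheta]:=\frac m2CB+\sum_{a,a'}V_{aa'}\,CA_aA_{a'}B.
\]

\emph{Step 1: two extremal values.} We claim that
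\begin{equation}\label{eq:values}
\sup_\vartheta\Bigl(\Psi-\frac m4|\vartheta|^2\Bigr)=\mathrm{MC},\qquad\sup_{\vartheta\ \mathrm{diagonal}}\Psi=\frac m2+\frac{m^2}4+\mathrm{MC}.
\end{equation}
Both values are attained at width one, with $B=C=1$ and $(A_a)_a$ the signs of a maximum cut. For diagonal models, $\Psi=\sum_iC_iB_i\bigl(\frac m2+s_i^\top Vs_i\bigr)$, where $s_i\in[-1,1]^m$ lists the $i$th diagonal entries. Since $\sum_i|C_iB_i|\le1$ and $V\succeq0$, the second upper bound follows.

For the first, put $u_a=A_a^\top C^\top$, $v_a=A_aB$ and $s_a=CA_aB\in[-1,1]$. The Gram matrices $G_u$ and $G_v$ of the two families both dominate $ss^\top$. Moreover,
\[
|A_a|^2-|u_a|^2-|v_a|^2+s_a^2=\tr\bigl((I-C^\top C)A_a(I-BB^\top)A_a^\top\bigr)\ge0.
\]
Using $2CB\le|B|^2+|C|^2$ and $0\preceq V\preceq\frac m2I$, we conclude that
\[
\Psi-\frac m4|\vartheta|^2\le\frac12\Bigl\langle V-\frac m2I,\,G_u+G_v\Bigr\rangle+\frac m4|s|^2\le s^\top\Bigl(V-\frac m4I\Bigr)s\le\mathrm{MC}.
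\]

\emph{Step 2: the training set.} Take $\lambda=0$, $\psi_1=1$ and $\psi_a=0$ for $a>1$. For a sequence with constant features $(\varphi_a)_a=z$, write $A(z)=\sum_az_aA_a$. Its output $y_z$ satisfies
\[
\int_0^1y_z\,\dd t=\sum_{j\ge0}\frac{CA(z)^jB}{(j+2)!}.
\]
We have $V=\frac14\sum_{z\in\mathcal Z}zz^\top$, where the list $\mathcal Z$ contains $\iota_a-\iota_{a'}$ for each edge and $m$ copies of each $\iota_a$. This list has at most $2m^2$ entries. With $h=1/(10m)$, the series gives $CB=2\int_0^1y_0\,\dd t$ and
\[
\Bigl|\frac14CA(z)^2B-\frac3{h^2}\int_0^1(y_{hz}+y_{-hz}-2y_0)\,\dd t\Bigr|\le3h^2,\qquad z\in\mathcal Z.
\]
We thus obtain $N\le6m^2+1$ sequences, with outputs $y^{(i)}$, and integers $|b_i|\le600m^2$ such that
\[
\Bigl|\Psi-\sum_ib_i\int_0^1y^{(i)}\,\dd t\Bigr|\le0.06\qquad\text{on }\bigcup_nU_n.
\]
Give these sequences equal probabilities and the constant targets $100Nb_i$. Then $\Lambda\le2$, $|y^{(i)}|\le2$, and $M$ can be taken polynomial in $m$. Expanding the square gives
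\[
\Bigl|\frac{J[0]-J[\vartheta]}{200}-\Psi[\vartheta]\Bigr|\le0.06+\frac4{200}=0.08.
\]
The number $J[0]$ is explicit, and $\tau/400=m/4$. By \eqref{eq:values}, an approximation of either infimum within $1$ determines the integer $\mathrm{MC}$ by rounding.
\end{proof}

\begin{remark}[Three regimes of regularization]
For $\tau\ge\ell$, Lemma~\ref{lem:bounds} shows that the regularized objective is convex, which is the regime treated in \cite{FL}. For intermediate $\tau$ the problem can be NP-hard at unrestricted width, by Theorem~\ref{thm:hard}. When $\tau$ is polynomially small, Corollary~\ref{cor:finite} shows that the dense model can again be trained in polynomially many steps, now to within $\varepsilon$ of the unregularized optimum $J_\star$.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}

\begin{proof}
For $\theta\in U$ we have $z\cdot\mathcal Az\le(\sum_a|\varphi_a|-\lambda)|z|^2$. Hence the forward propagator of $\mathcal A$, and its transpose, have norm at most $\Lambda$. A solution of $\dot z=\mathcal Az+F$ with $z(0)=0$ therefore satisfies
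\begin{equation}\label{eq:prop}
|z|\le\Lambda T\sup|F|,
\end{equation}
and the same estimate holds for the backward adjoint equation. The forcing of $x$ is $\sum_a(\varphi_aE_a\xi+B_a\psi_a)$, which has norm at most $M$. Thus $|x|\le c$, and then $|f_y|\le c$ and $|p|\le c$. Deleting the $E_a$ changes the forcing by at most $M\delta$, so it changes the state and the loss by $O(\delta)$.

The coefficients of \eqref{eq:probed} are bounded in $(t,\omega)$ and affine in $\theta$, so $x$ is smooth in $\theta$. Its derivative in a unit direction $(W_a',B_a',C')$ solves the equation above with forcing $\sum_a(\varphi_aW_a'w+B_a'\psi_a)=O(1)$. For $j=2,3$, the forcing of a $j$th derivative in unit directions is a sum of $j$ derivatives of order $j-1$, each multiplied by a matrix of norm at most $M$. By \eqref{eq:prop} and induction, the first three derivatives of $x$, and hence of $Cx$, are bounded by $c$.

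The chain rule and Assumption~\ref{ass:data}(2) now bound $J_\xi$ and its first three derivatives by an absolute power of $S$. These uniform bounds also justify differentiation under the integral. Finally, \eqref{eq:dual} applied to the first derivative of $x$ gives \eqref{eq:grad}. The proof uses only $|\xi|\le\delta\le1$, so it also covers the model with no probe.
\end{proof}

\end{document}
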